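# Tight fixed-parameter approximations for a discrete metric labeling problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the discrete metric labeling problem, each vertex of an edge-weighted graph takes a color from its own list, and the weight of the bichromatic edges is minimized. With p colors, the known exact algorithm for treewidth k has a factor p^{k+1} in its running time. We ask how much accuracy is lost if k must be removed from the exponent of p.

We give deterministic algorithms running in time k^{O(k)} times a fixed polynomial. Their ratio is 3/2 given a tree decomposition with bags of size at most k and adhesion at most two, and 5/4 given a vertex cover of size k. Under the Parameterized Inapproximability Hypothesis, both ratios are optimal. Given a feedback vertex set of size k we obtain ratio 43/24 and show, under the same hypothesis, that 3/2 is impossible.

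## 1 Introduction

Suppose that operations are to be distributed among flexible machines, each able to perform only some of them, and that we pay whenever a part moves between machines. Nicosia and Pacifici [10] model this as the *Discrete Metric Labeling Problem* (DMLP). An instance I consists of a graph G = (V, E), weights w : E → ℤ₊, and a nonempty list C_v ⊆ {1, …, p} for each vertex v. A coloring is *feasible* if every vertex takes a color from its list. Its *cost* is the total weight of the bichromatic edges, and z* denotes the minimum cost.

The algorithms of [10] take time O(np) on trees, O(np²) on cacti, and O(nkp^{k+1}) on partial k-trees. The last bound is prohibitive when there are many machines, even for moderate k. For Multiway Cut the difficulty does not arise, since it suffices to record a partition of each bag and which of its classes contain a terminal. With lists, the identity of the colors matters. This suggests a question: *what is the best approximation ratio attainable in time f(k)·|I|^{O(1)}, when p is unrestricted?* An algorithm with such a running time, for a computable f, is called *fixed-parameter*.

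The best ratio we know of in the literature is 2, obtained in polynomial time on all graphs by Kleinberg and Tardos [7]. For polynomial time on general graphs it is optimal under the Unique Games Conjecture [9], but that result does not address bounded treewidth. Reidl and Wahlström [12] study exact algorithms for related labeling problems, with the number of cut edges or the gap to a relaxation as the parameter.

We answer the question exactly for two classes of graphs of bounded treewidth, and give bounds for a third. The *adhesion* of a tree decomposition is the largest size of the intersection of two adjacent bags. The decomposition or vertex set is supplied with the input. All lower bounds assume the Parameterized Inapproximability Hypothesis (PIH), stated in Section 3.

| Structure of G | Ratio achieved | No fixed-parameter ratio below |
|---|---|---|
| bags of size ≤ k, adhesion ≤ 2 | 3/2 | 3/2 |
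| vertex cover of size ≤ k | 5/4 | 5/4 |
| feedback vertex set of size ≤ k | 43/24 | 3/2 + 1/216 |

The first class consists of graphs assembled from arbitrary k-vertex pieces glued along at most two vertices. For k = 3 it already contains all cacti and series-parallel graphs. The last lower bound also holds for adhesion three, so the ratio 3/2 extends exactly up to adhesion two. We do not determine the best ratio for the third class, or for arbitrary partial k-trees.

Section 2 contains the algorithms: adhesion two is treated in Section 2.1, and the other two classes in Sections 2.2–2.4. Section 3 proves the lower bounds through a single reduction. Section 4 lists open problems.

## 2 Fixed-parameter algorithms

### 2.1 DMLP on decompositions of adhesion two

We round a linear program at every bag. The main task is to prevent the losses at successive bags from accumulating.

Assume E ≠ ∅, and root the decomposition at a bag with at least two vertices. Proceeding downwards, add vertices of each parent bag to the child bag until they share exactly two vertices. These are the *poles* of the child. Choose any two vertices of the root bag as its poles. Bags now have at most k + 2 vertices.

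For each edge uv, attach a new leaf with bag {u, v} to a node containing both ends, and call it an *edge node*. Let G_h consist of the vertices and the edge nodes occurring at or below node h.

A *state* of a node with poles u, v is a pair (a, b) ∈ C_u × C_v together with a flag, *joined* or *split*. A joined state must have a = b, while a split state is unrestricted. We compute a lower estimate L_h(σ) for each state σ. We also compute the cost T_h(a, b) of an actual feasible coloring of G_h giving colors a, b to the poles.

The algorithm works from the leaves upwards.

1. At an edge node of weight w, let L_h be 0 on joined states and w on split states. Let T_h(a, b) be w if a ≠ b, and 0 otherwise.

2. At any other node h do the following.

   (a) For each state σ, enumerate the partitions Π of the bag that put the poles in one class exactly when σ is joined. For each Π solve this linear program.
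   - Each class Q has a distribution μ_Q on ⋂_{x∈Q} C_x. If Q contains a pole, μ_Q is concentrated on the color prescribed by σ.
   - Each child i has a distribution ν_i on its joined states if its poles lie in one class, and on its split states otherwise.
   - The marginal of ν_i at a pole in Q equals μ_Q.
   - The objective is to minimize Σ_i E_{τ∼ν_i} L_i(τ).

   Let L_h(σ) be the least value found. Store its partition Π(σ) and a basic optimal solution.

   (b) Let φ_σ be the random coloring of the bag in which the classes of Π(σ) draw their colors independently from the μ_Q. Each φ_σ is a *candidate*. For all states σ, σ′ and each class S of Π(σ), take independent φ_σ and φ_σ′ and exchange their values on S. The two resulting random colorings are also candidates. In every candidate the colors of the poles are deterministic.

   (c) The *value* of a bag coloring ψ is Σ_i T_i(ψ(x_i), ψ(y_i)), where x_i, y_i are the poles of child i. For each candidate, use conditional expectations to find an outcome whose value is at most the expected value. Let T_h(a, b) be the least value obtained with pole colors a, b.

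3. Return the best coloring recorded at the root, recovering it by backtracking.

Every state has a feasible program, since all vertices other than the poles may be singleton classes. Hence all table entries are finite.

**Lemma 2.1** *Some state σ of the root h satisfies L_h(σ) ≤ z\*.*

Proof. Fix an optimal coloring. At each node use its pole colors, flagged joined exactly when they are equal. Use its color classes as the partition, and point masses as the distributions. By induction, L at this state is at most the cost of the coloring on G_h. □

For the analysis, we need to know how much of L_h(σ) is spent on the boundary of the class of a pole r. We call this quantity D_h(σ, r). At an edge node, set D_h(σ, r) = L_h(σ).

At any other node, let S be the class of r in Π(σ), and use the stored solution for σ. For each child i put ℓ_i = E_{τ∼ν_i} L_i(τ). If i has a pole in S, fix one such pole r_i and put d_i = E_{τ∼ν_i} D_i(τ, r_i). Otherwise put d_i = 0. Then L_h(σ) = Σ_i ℓ_i, and we define D_h(σ, r) = Σ_i d_i ≥ 0.

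**Lemma 2.2** *Let σ, σ′ be states of h with colors (a, b) and (a′, b′), and let r, r′ be poles of h, possibly equal. Then*

$$T_h(a,b)\le \tfrac32L_h(\sigma)-\tfrac12D_h(\sigma,r). \tag{1}$$

*If σ is split, then also*

$$T_h(a,b')+T_h(a',b)\le \tfrac32\big(L_h(\sigma)+L_h(\sigma')\big)+\tfrac12\big(D_h(\sigma,r)-D_h(\sigma',r')\big). \tag{2}$$

Proof. At an edge node, (1) says T_h(a, b) ≤ L_h(σ), which holds. In (2) the left side is at most 2w and the right side is 2w + L_h(σ′).

Now assume both inequalities for the children of h. Define S, ℓ_i, d_i from (σ, r), and let φ = φ_σ. We claim that for each child i, with poles x, y,

$$\mathbb E\,T_i(\varphi(x),\varphi(y))\le \tfrac32\ell_i-\tfrac12d_i. \tag{3}$$

Suppose first that x and y lie in one class, or that one of them lies in S and hence has a deterministic color. Then (φ(x), φ(y)) has the same distribution as the colors of τ ∼ ν_i. Averaging (1) gives (3): we use the pole r_i if it is defined, and D_i ≥ 0 otherwise.

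In the remaining case x and y lie in different classes and d_i = 0. Take independent τ, τ′ ∼ ν_i, both necessarily split, and apply (2) with the same pole in both D-terms. These terms cancel in expectation. Each term on the left has expectation E T_i(φ(x), φ(y)), so (3) follows.

Summing (3) over the children proves (1).

To prove (2), define φ′, ν′_i, ℓ′_i, d′_i, r′_i from (σ′, r′), with φ′ independent of φ. Exchange φ and φ′ on S. Since σ is split, S contains exactly one pole of h. The two candidates therefore have pole colors (a, b′) and (a′, b). It suffices to show that each child i contributes at most

$$\tfrac32(\ell_i+\ell_i')+\tfrac12(d_i-d_i') \tag{4}$$

to the sum of their expected values.

If S contains both poles of i or neither, the contribution is E T_i(φ(x), φ(y)) + E T_i(φ′(x), φ′(y)). It is bounded by (4), by applying (3) to both states and using d_i ≥ 0.

If S contains exactly one pole of i, the contribution is E T_i(φ(x), φ′(y)) + E T_i(φ′(x), φ(y)). Take independent τ ∼ ν_i and τ′ ∼ ν′_i. Here τ is split, and the contribution equals the expected left side of (2) for τ, τ′. Apply (2) with the poles r_i and r′_i. If r′_i is undefined, use either pole and D_i ≥ 0. This gives (4). □

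**Theorem 2.3** *Given a tree decomposition with bags of size at most k and adhesion at most two, a feasible coloring of cost at most (3/2)z\* can be found deterministically in time k^{O(k)}|I|^{O(1)}.*

Proof. The ratio follows from Lemma 2.1 and (1). At each node we solve k^{O(k)}p² programs of polynomial size and process O(kp⁴) candidates. Each term in the value of a candidate involves at most two independent color choices, so conditional expectations take polynomial time.

Basic solutions have polynomial encoding length independently of the objective. The product of the denominators in all stored solutions is a common denominator for all values L_h(σ). Thus these values also have polynomial length. □

### 2.2 A relaxation for graphs with a small deletion set

Fix t ≥ 0, and suppose that |X| ≤ k and G − X has treewidth at most t. Vertex covers correspond to t = 0, and feedback vertex sets to t = 1.

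We enumerate the partitions of X and keep the best coloring found. It suffices to analyze the partition induced by an optimal coloring. Contract its classes to *terminals* 1, …, d, intersecting their lists.

A *marked coloring* gives each nonterminal v a pair (j, c), with *mark* j ∈ {0, …, d} and color c ∈ C_v. Adjacent nonterminals with the same nonzero mark must have the same color. Terminal j always has mark j. An edge is *broken* if its ends have different marks, or if both have mark 0 and their colors differ.

The relaxation asks for a random marked coloring χ and a distribution μ_j on the list of each terminal j. It minimizes the expected weight of the broken edges, subject to

$$m_v(j,c):=\Pr[\chi(v)=(j,c)]\le\mu_j(c)\qquad\text{for all nonterminals } v,\ j\ge1,\ c.$$

The optimal coloring shows that its value is at most z*. It is a linear program of polynomial size for fixed t. Indeed, take a distribution on the marked colorings of each bag of a decomposition of G − X, with equal marginals on the intersections of adjacent bags. Sampling from the root downwards extends these to a random χ.

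We use threshold rounding in the manner of [7]. Independently for each terminal j, draw c_j ∼ μ_j and a uniform θ_j ∈ (0, 1), and put

$$W_j=\{j\}\cup\{v \text{ nonterminal}: m_v(j,c_j)>\theta_j\,\mu_j(c_j)\}.$$

**Lemma 2.4** *Color c_j is feasible throughout W_j, and Pr[v ∈ W_j] = Pr[v has mark j]. For each edge, the probability that exactly one end lies in W_j is at most the probability that exactly one end has mark j.*

Proof. Feasibility is immediate. For nonterminals, Pr[v ∈ W_j] = Σ_c m_v(j, c). Exactly one of two adjacent nonterminals u, v lies in W_j with probability Σ_c |m_u(j, c) − m_v(j, c)|. This is at most the probability that exactly one has mark j, because their colors agree whenever both have mark j. For terminals, membership and mark are both deterministic, and the assertions follow. □

**Remark 2.5** (Derandomization) Suppose that U(W_1, …, W_d) bounds the cost of the best coloring with terminal colors c_1, …, c_d. Suppose also that U is a sum of polynomially many terms, each computable in time k^{O(k)}|I|^{O(1)} from the intersections of the W_j with a fixed set of at most two vertices. Then a coloring of cost at most E U can be found within the same time bound.

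To see this, note that each pair (c_j, W_j) has polynomially many outcomes. Conditional expectations of U are computed by enumerating at most 4^d possibilities per term, so we can fix the pairs one at a time. We then replace each edge to a terminal j by an edge to a private leaf with list {c_j}. The resulting graph has treewidth at most max(t, 1), and the algorithm of [10] solves it exactly.

### 2.3 DMLP on graphs with a small vertex cover

**Theorem 2.6** *Given a vertex cover of size at most k, a feasible coloring of cost at most (5/4)z\* can be found deterministically in time k^{O(k)}|I|^{O(1)}.*

Proof. Edges between distinct terminals are always broken, so the relaxation pays for them. Consider a nonterminal v. Let w_j be its total edge weight to terminal j, and let x_j = Pr[v ∈ W_j]. The relaxation pays Σ_j w_j(1 − x_j) at v.

Among the j with v ∈ W_j, choose one maximizing w_j and give v color c_j. If there is none, use any feasible color. Charge every edge at v except those to the chosen terminal.

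For λ ≥ 0 let J = {j : w_j > λ}, m = |J| and s = Σ_{j∈J} x_j ≤ 1. Integrate over those λ with m ≥ 1. The cost in the relaxation is the integral of m − s, and the expected charge is the integral of

$$m-1+\prod_{j\in J}(1-x_j)\le m-1+(1-s/m)^m.$$

It remains to check that (1 − s/m)^m − (1 − s) ≤ (m − s)/4. For m = 1 the left side is zero. For m ≥ 2 the left side increases with s and the right side decreases, so we may take s = 1. There is equality for m = 2, and for m ≥ 3 we have (1 − 1/m)^m < 1/e < (m − 1)/4. Remark 2.5 completes the proof. □

### 2.4 DMLP on graphs with a small feedback vertex set

We now paint the sets W_j over an independent sample of χ.

1. Order the terminals by independent uniform times in [0, 1].
2. Choose *full mode* with probability 1/4, and *restricted mode* otherwise.
3. Give each vertex the color c_j of the first set W_j containing it. If there is none, keep its color in χ. In restricted mode, vertices of mark 0 keep their color in χ in any case.

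**Lemma 2.7** *Each edge is bichromatic with probability at most 43/24 times the probability that it is broken in χ.*

Proof. Fix an edge uv. Let x_j = Pr[u ∈ W_j], and let b_j be the probability that W_j contains exactly one of u, v. Put

$$s=\sum_jx_j\le1,\qquad \kappa=\frac{1+3s}{4},\qquad \pi=\prod_j(1-x_j),\qquad q_j=\int_0^1\prod_{l\ne j}(1-\tau x_l)\,d\tau .$$

Let A be the event that the first set meeting {u, v} contains exactly one of them. Let B be the event that no set meets {u, v}. Both are independent of χ, and Pr[A] ≤ Σ_j b_j q_j and Pr[B] ≤ π.

In full mode, the edge can be bichromatic only if A occurs, or B occurs and the edge is broken. The same holds in restricted mode when both marks are nonzero, which has probability at most s. In restricted mode with some mark equal to 0, a bichromatic edge must be broken.

Add the probabilities of these events, and bound b_j by Lemma 2.4. The result is at most E[R · 1{uv is broken}], where

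- R = π/4 + 3/4 if both marks are 0;
- R = κq_i + π/4 + 3/4 if the marks are 0 and i ≥ 1;
- R = κ(q_i + q_j) + π if the marks are distinct i, j ≥ 1.

In the first case R ≤ 1.

In the second case let ρ = s − x_i. Then q_i ≤ ∫₀¹ e^{−τρ} dτ ≤ 1 − ρ/3 and π ≤ 1 − s + ρ. Hence

$$R\le\frac54+\frac s2+\frac{\rho(2-3s)}{12}\le\frac54+\frac s2+\frac{1-s}{6}\le\frac74 .$$

In the third case let a = x_i + x_j and ρ = s − a. Using e^{−z} ≤ 1 − z + z²/2,

$$q_i+q_j\le\int_0^1(2-\tau a)e^{-\tau\rho}\,d\tau\le2-\frac a2-\rho+\frac{\rho s}{3}\le2-\frac s2-\frac\rho6 .$$

Also π ≤ g(ρ), where g(z) = (1 − (s − z)/2)² e^{−z}. Writing y = 1 − (s − z)/2, we have g′(z) = y(1 − y)e^{−z} ∈ [0, 1/4] on [0, s]. Moreover g(s) − g(0) = e^{−s} − (1 − s/2)² increases on [0, 1] to 1/e − 1/4 < 1/8. Therefore

$$R\le\Big[\kappa\Big(2-\frac s2\Big)+\Big(1-\frac s2\Big)^2\Big]+\Big[\min\Big(\frac\rho4,\frac18\Big)-\frac{\kappa\rho}{6}\Big].$$

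The first bracket equals 7/4 − (1 − s)(2 − s)/8. The second is largest at ρ = 1/2, where it equals 1/24 + (1 − s)/16. Thus R ≤ 7/4 + 1/24 = 43/24. □

Apply Remark 2.5, taking for U the weighted sum over the edges of the conditional probabilities of the events used in this proof. We obtain the following.

**Theorem 2.8** *Fix t. Given a set X of at most k vertices such that G − X has treewidth at most t, a feasible coloring of cost at most (43/24)z\* can be found deterministically in time k^{O(k)}|I|^{O(1)}. The degree of the polynomial depends only on t.*

## 3 Lower bounds

We use the following hypothesis of Lokshtanov, Ramanujan, Saurabh and Zehavi [8], in its running-time form (see [6]).

**PIH.** *Consider systems of binary constraints on k variables over an input alphabet, with at most one constraint on each pair. For some ε₀ > 0, no fixed-parameter algorithm distinguishes satisfiable systems from those in which every assignment violates at least an ε₀ fraction of the constraints.*

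Our reduction follows Feige's multi-prover approach to covering problems [5], with hashing in place of partition systems. A parameterized lower bound of this kind for maximum coverage appears in [3].

### 3.1 From patterns to hardness

A *test* consists of d distinct variables u_1, …, u_d and maps key_1, …, key_d from their respective alphabets to a common set of keys.

**Lemma 3.1** *Assume PIH, and fix d ≥ 2 and η > 0. Given a multiset of tests, with the number of variables as parameter, no fixed-parameter algorithm distinguishes the following cases.*

- *Yes: some assignment makes all d keys equal in every test.*
- *No: every assignment makes the d keys pairwise distinct in at least a 1 − η fraction of the tests.*

Proof. From a constraint system form the usual two-player game. The first player receives a random constraint and answers with a satisfying pair of values. The second receives one of its two variables at random and must give the same value to it. The value of this projection game is 1 in the first case of PIH, and at most 1 − ε₀/2 in the second.

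Rao [11] proves that the R-fold repetition of a projection game of value at most 1 − ε has value at most exp(−cε²R), for an absolute constant c > 0. A constant R therefore reduces the second value to at most η/d², and the alphabets remain polynomial.

Introduce a variable (x, j) for each first-player question x of the repeated game and each j ≤ d. To draw a test, draw a second-player question y, and then d first-player questions x_1, …, x_d independently conditioned on y. The test has variables (x_j, j), and its keys are the projections of their answers to y. All probabilities have a common denominator bounded in terms of k, so this distribution can be written as a multiset.

A perfect strategy gives the Yes case. Conversely, fix an assignment and positions i ≠ j. The first player may answer according to position i, while the second privately samples x_j and answers with its key. Thus the two keys agree with probability at most the value of the game. A union bound gives the No case. □

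A *pattern* is a graph H with unit weights and terminals 1, …, d, together with a finite set Ω of *scenarios*. Every vertex v carries a map Ω → {1, …, d}, also written v, and terminal j carries the constant map j. The list of v is {(v(ω), ω) : ω ∈ Ω}.

Each scenario ω gives the coloring v ↦ (v(ω), ω). Let Y be its average cost over Ω. Let opt(ω_1, …, ω_d) be the minimum cost when each terminal j has color (j, ω_j). Let Z be the expectation of opt for independent uniform scenarios. The ratio Z/Y is a form of correlation gap [1].

**Lemma 3.2** *Assume PIH, and fix a pattern with Y > 0 and a number α < Z/Y. Consider graphs formed by attaching copies of H, along their terminals, to a set of k vertices. DMLP on these graphs has no fixed-parameter α-approximation.*

Proof. Take an instance of Lemma 3.1 with M tests, and let N = |Ω|. Choose a prime q of polynomial size that exceeds both N/η and the number of keys, and regard the keys as elements of 𝔽_q.

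Compose each polynomial of degree less than d over 𝔽_q with a fixed map 𝔽_q → Ω whose fibers differ in size by at most one. This gives q^d hash functions. For a random one, the values at d distinct keys are independent, and each scenario has probability between (1 − η)/N and (1 + η)/N.

Create a vertex for each variable u, with a private color [u, a] for each value a. For each test and each hash function g, attach a copy of H whose terminal j is u_j. A nonterminal v of the copy receives its list from the pattern, together with all colors

$$[u_j,a]\quad\text{such that}\quad v\big(g(\mathrm{key}_j(a))\big)=j .$$

In the Yes case, color the variables according to the assignment. In each copy let ω be the hash of the common key, and give v the color of u_{v(ω)}. This is feasible and has total cost at most Mq^d(1 + η)Y.

In the No case, consider any feasible coloring, and let a_j be the value it gives to u_j. Within one copy, replace every color [u_j, a] by (j, g(key_j(a))). This yields a feasible coloring of the pattern and creates no bichromatic edge. The copy therefore costs at least opt(ω_1, …, ω_d), where ω_j = g(key_j(a_j)). Summing over the tests with distinct keys, the total cost is at least Mq^d(1 − η)^{d+1}Z.

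For small η, an α-approximation distinguishes the two cases. □

### 3.2 The ratios 5/4 and 3/2 are optimal

We need one gadget. Let u, v be vertices of a pattern, and order the scenarios on which their maps differ; assume there are at least two. Build a path from u to v in which each step changes the map on the next scenario, from its value at u to its value at v. Build a second path using the reverse order.

We call the two paths a *link*. It contributes 2 Pr_ω[u(ω) ≠ v(ω)] to Y. Testing an equality by two opposite orders is a standard device in parameterized reductions (see [4]).

**Lemma 3.3** *Suppose that u and v have colors (u(ω), ω) and (v(ω′), ω′). If the colors differ, the link costs at least 2. If ω ≠ ω′ and the maps u, v differ at both ω and ω′, it costs at least 3.*

Proof. If the colors differ, each path has a bichromatic edge. Under the second hypothesis, one of the paths changes ω before ω′. A vertex between these two changes has neither end color in its list, so that path has at least two bichromatic edges. □

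**Theorem 3.4** *Assume PIH, and let ε > 0. DMLP has no fixed-parameter (5/4 − ε)-approximation given a vertex cover of size k. It has no fixed-parameter (3/2 − ε)-approximation given a tree decomposition with bags of size at most k and adhesion at most two.*

Proof. For the first assertion take d = 2, Ω = {1, 2}, and one nonterminal v with v(ω) = ω, adjacent to both terminals. Then Y = 1. The optimum is 2 when (ω_1, ω_2) = (2, 1), and 1 otherwise, so Z = 5/4. In Lemma 3.2 the k attachment vertices form a vertex cover.

For the second take a single link between two terminals, with N scenarios. Then Y = 2, and Z ≥ 3(1 − 1/N) by Lemma 3.3. Use the attachment vertices as one bag, and each copy of H as an adjacent bag. This decomposition has adhesion two. Apply Lemma 3.2 with N a sufficiently large constant. □

### 3.3 Three terminals force a ratio above 3/2

Fix distinct scenarios ω_j for the terminals. Say that terminal j *covers* a vertex z if z(ω_j) = j, and let K_z be the number of terminals covering z.

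**Lemma 3.5** *Suppose that z is linked to every terminal in a set J containing all values of its map. These links cost at least 3|J| − K_z − 2. If the scenario in the color of z is none of the ω_j with j ∈ J, they cost at least 3|J| − K_z − 1.*

Proof. Let z have color (l, ω). Give the link to j a quota of 2 if j covers z, and 3 otherwise. The quotas sum to 3|J| − K_z.

By Lemma 3.3, a link meets its quota unless l = j or ω = ω_j. If exactly one of these equalities holds, the colors differ and the shortfall is at most 1. If both hold, j covers z and the shortfall is at most 2. Each equality holds for at most one j, and both assertions follow. □

**Theorem 3.6** *Assume PIH, and let ε > 0. DMLP has no fixed-parameter (3/2 + 1/216 − ε)-approximation given a feedback vertex set of size k. This holds even if a tree decomposition with bags of size at most k and adhesion at most three is also given.*

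Proof. Let d = 3, and let N = |Ω| be a large multiple of 3. Take a vertex r whose map assumes each value on N/3 scenarios. Below, a, b, c denote the three terminals in some order.

Link r to each terminal b, using an order in which all scenarios with r = a precede all those with r = c. The midpoint of the first path carries the map r with the value a replaced by b; call it v_{ab}. The midpoint of the second path is then v_{cb}. Finally, join each of the six vertices v_{ab} by new links to the terminals b and c.

Deleting the terminals leaves a tree. Hence the graphs of Lemma 3.2 have the required feedback vertex set. They also have a decomposition of adhesion three, built as in Theorem 3.4.

The three links at r contribute 3 · 2 · (2/3) = 4 to Y. The two new links at each midpoint contribute 2(1/3 + 2/3) = 2. Thus Y = 16.

When ω_1, ω_2, ω_3 are distinct, Lemma 3.5 gives

$$\mathrm{opt}(\omega_1,\omega_2,\omega_3)\ \ge\ (7-K_r)+\sum_{a\ne b}(4-K_{v_{ab}}). \tag{5}$$

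For independent uniform scenarios, E K_z = 1 at every vertex z. The right side of (5) therefore has expectation 24.

With probability 2/27, the map j ↦ r(ω_j) is a cyclic permutation of the three terminals. In that case the scenarios are distinct and K_r = 0. We claim that (5) then improves by 1.

If the color of r uses none of the three scenarios, the claim follows from Lemma 3.5. Otherwise name the terminals so that r has color (b, ω_a). Then r(ω_a) = b, r(ω_b) = c and r(ω_c) = a. By Lemma 3.3, the links from r to a, b, c cost at least 2, 2, 3 respectively. The midpoint v = v_{ab} has v(ω_b) = c and v(ω_c) = b, so K_v = 0. There are two possibilities.

- If v has the color of r, its scenario is neither ω_b nor ω_c. By Lemma 3.5, its two new links cost at least 5 instead of 4.
- If v has another color, it differs from both ends of the link from r to b, since b does not cover v. That link then costs at least 3 instead of 2.

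This proves the claim. The scenarios fail to be distinct with probability at most 3/N, and the right side of (5) is bounded. Hence Z ≥ 24 + 2/27 − O(1/N), that is, Z/Y ≥ 3/2 + 1/216 − O(1/N). Lemma 3.2 completes the proof. □

## 4 Conclusions

Under PIH, removing k from the exponent of p costs exactly a factor 3/2 on decompositions of adhesion two, and exactly 5/4 on graphs with a vertex cover of size k. Three questions remain open.

1. Determining the best ratio for a feedback vertex set of size k. Under PIH it lies between 325/216 and 43/24.
2. Deciding whether every fixed adhesion admits a fixed-parameter ratio below 2.
3. Deciding whether the factor 2 of [7] is optimal for fixed-parameter algorithms on arbitrary partial k-trees.
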